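\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Is Projection Enough? Sharp Confidence Bounds for\\ Unclipped Averaged SGD under Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

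\begin{document}
\maketitle

\begin{abstract}
Clipping is the standard route to logarithmic confidence bounds under heavy-tailed noise. We show that averaged projected SGD on a bounded domain has such bounds without it. For Lipschitz convex objectives and noise with a finite conditional $p$-th moment, $p>1$, we determine the worst-case $(1-\delta)$-quantile of the error up to constants depending only on $p$. The result covers every constant stepsize, initial distance, and domain radius, including unbounded domains. If the stochastic gradients have second moment at most $G^2$ and the radius is $D$, then $N$ unclipped steps attain the minimax error $DG\sqrt{\log(1/\delta)/N}$, in place of the earlier guarantee $DG/\sqrt{N\delta}$. We also compute the error at the best stepsize. For $p\le2$ and initial distance of order $D$, the largest possible gain from clipping is a factor of order $\sqrt{\log(1/\delta)/\log\log(1/\delta)}$. Polynomial dependence on $1/\delta$ returns for the last iterate and for dual averaging, under every deterministic stepsize schedule.
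\end{abstract}

\section{Introduction}

A single large observation can ruin an empirical mean. Averaged stochastic gradient descent (SGD) resembles an empirical mean of the gradient noise, so one expects its error to have polynomial tails when the noise does. Suvorikova et al.~\cite{SGD26} compare clipped and unclipped projected SGD from this point of view. On a domain of radius $D$, their unclipped bound contains the term $D\sigma_p\delta^{-1/p}N^{-(1-1/p)}$, where $\sigma_p^p$ bounds the $p$-th noise moment, and a remainder proportional to $\delta^{-2/p}$. Their clipped bound is logarithmic in $1/\delta$.

The resemblance fails for very large observations. However large a gradient is, the next iterate stays in the domain, and the method keeps no other record of it. With stepsize $\eta$, one outlier therefore adds at most order $D^2/(\eta N)$ to the averaged error, which is the cost of a bad initial point. A much larger error requires many outliers, and their number has Poisson-type tails. We turn this observation into matching upper and lower bounds.

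\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item \textbf{The exact order of the error quantile.} Theorem~\ref{thm:main} characterizes unclipped averaged SGD for every $p>1$, constant stepsize, and radius $D\le\infty$. For $p>2$ it is sharp with the second and $p$-th moments prescribed separately. It replaces the sum of the two polynomial terms in \cite[Theorem~3.1]{SGD26} by the minimum of those terms and a logarithmic one.
\item \textbf{Optimal confidence without clipping.} Under a $p$-th moment bound $G^p$ on the stochastic gradient, $1<p\le2$, the error is $O(DG(\log(1/\delta)/N)^{1-1/p})$. No algorithm has a smaller order. Restarts give logarithmic confidence for strongly convex objectives as well.
\item \textbf{The remaining role of clipping.} Optimizing the stepsize leaves one term that clipping can reduce, and we determine its order. We also show that the last iterate and dual averaging do not share the logarithmic guarantee.
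\end{itemize}

\paragraph{Related work.}
Logarithmic confidence bounds under moment assumptions are known for methods that truncate, clip, or reject gradients \cite{Nazin19,Gorbunov20,Sadiev23,LiuClip,Zhang26}. For unmodified methods on bounded domains, the bounds of \cite{Eldowa24,FHL25,SGD26} are polynomial in $1/\delta$. For $p\le2$ the best one we know is due to He, Li, and Lu \cite[Theorem~1(ii)]{HLL26}. It covers a wider class of objectives, and its stochastic term is $D\sigma_p\delta^{-1/p}N^{-(1-1/p)}$. Fatkhullin, H\"ubler, and Lan \cite[Section~3.2]{FHL25} prove a polynomial lower bound on $\R$ and suggest that it extends to bounded sets. We find that it does for the last iterate and does not for the average.

Liu~\cite{LiuOCO} uses boundedness of the domain to obtain optimal rates in expectation without clipping. He leaves the high-probability question open and reports a partial negative result in an appendix. We have not compared that result with ours, and it may overlap with Proposition~\ref{prop:variants}. His standing moment assumption is unconditional, whereas ours is conditional, as in \cite{SGD26}. On unbounded domains with $p\le2$, the polynomial rate in Theorem~\ref{thm:tuned} already follows as an upper bound from \cite[Theorem~3.1]{LiuExp} and Markov's inequality. The qualitative analogy between projection and clipping is noted in \cite{LLRW26}.

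\paragraph{Organization.}
Section~\ref{sec:setting} presents the model and the two lemmas behind the upper bounds. Section~\ref{sec:main} states the main theorem and its consequences, and Section~\ref{sec:gain} compares tuned methods. The remaining proofs are in the appendices.

\section{Setting and Basic Inequalities}\label{sec:setting}

Let $F$ be convex on a closed convex set $\cX\subseteq\R^d$, with minimizer $x^\star$ and minimum $F^\star$. For parameters $0<R<\infty$ and $R\le D\le\infty$, assume
\begin{equation}\label{eq:geometry}
\norm{x_1-x^\star}\le R,\qquad \norm{x-x^\star}\le D\quad\text{for all }x\in\cX .
\end{equation}
If $R$ is known, intersecting $\cX$ with the ball of radius $R$ around $x_1$ gives $D=2R$. Unclipped averaged SGD (U-SGD) is
\begin{equation}\label{eq:sgd}
x_{k+1}=\Pi_\cX(x_k-\eta g_k),\qquad \bar x_N=\frac1N\sum_{k=1}^Nx_k ,
\end{equation}
where $x_1\in\cX$ and $\Pi_\cX$ is the Euclidean projection. The vectors $g_k$ are adapted to a filtration $(\cF_k)$, and $\E_{k-1}$ denotes expectation given $\cF_{k-1}$. For $p>1$, put $I_p=\{p\}$ if $p\le2$ and $I_p=\{2,p\}$ if $p>2$.

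\begin{assumption}[conditional moments]\label{ass:oracle}
We have $g_k=s_k+\zeta_k$, where $s_k\in\partial F(x_k)$ is $\cF_{k-1}$-measurable, $\norm{s_k}\le L$, and
\[
\E_{k-1}\zeta_k=0,\qquad \E_{k-1}\norm{\zeta_k}^q\le\sigma_q^q\quad(q\in I_p).
\]
The constants are positive. If $p>2$ we take $\sigma_2\le\sigma_p$, without loss of generality.
\end{assumption}

Set $\nu=\sigma_2$ if $p>2$ and $\nu=0$ otherwise. Throughout, $0<\delta\le1/e$ and $\ell=\log(1/\delta)$. The constants $c,C$ are absolute, while $C_p$, $\lesssim_p$, and $\asymp_p$ allow dependence on $p$ only. We write $\clip_b$ for the projection onto the ball of radius $b$ around the origin, and
\[
r_k=\norm{x_k-x^\star},\quad \Delta_k=F(x_k)-F^\star,\quad y_k=x_k-x^\star-\eta s_k,\quad w_k=-\eta\zeta_k,\quad v=\eta\nu\sqrt N .
\]
Nonexpansiveness of the projection and convexity give
\begin{equation}\label{eq:basic}
r_{k+1}\le\norm{y_k+w_k},\qquad \norm{y_k}^2\le r_k^2-2\eta\Delta_k+\eta^2\norm{s_k}^2 .
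\end{equation}

\subsection{Projection clips the centered noise}

Clipping $\zeta_k$ alone is used in \cite{SGD26} as an idealized benchmark, since $\zeta_k$ is not observed. On a bounded domain, U-SGD already satisfies a one-step inequality in which only the noise is clipped, at threshold $2D/\eta$.

\begin{lemma}[implicit clipping]\label{lem:path}
Let $D<\infty$, $z_k=\clip_{2D}(w_k)$, and $\hat y_k=y_k\mathbf 1\{\norm{y_k}\le D\}$. On every trajectory of \eqref{eq:sgd},
\[
r_{k+1}^2\le r_k^2-2\eta\Delta_k+\eta^2\norm{s_k}^2+2\ip{\hat y_k}{z_k}+\norm{z_k}^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, it suffices to show $r_{k+1}^2\le\norm{y_k}^2+2\ip{\hat y_k}{z_k}+\norm{z_k}^2$. If $\norm{y_k}>D$, this follows from $r_{k+1}\le D$ and $\hat y_k=0$. Otherwise the claim reads $r_{k+1}\le\norm{y_k+z_k}$. When $\norm{w_k}\le2D$, this is \eqref{eq:basic}. When $\norm{w_k}>2D$, we have $\norm{y_k+z_k}\ge2D-D\ge r_{k+1}$.
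\end{proof}

\subsection{Concentration of the clipped increments}

Define the increasing function $\mathsf M(t)=\ell/\log(1+\ell/t)$ for $t>0$. Since $2x/(2+x)\le\log(1+x)\le x$ for $x\ge0$,
\begin{equation}\label{eq:M}
t\le\mathsf M(t)\le t+\ell/2 .
\end{equation}

\begin{lemma}[maximal inequality]\label{lem:conc}
Let $0<b\le2\rho$. Let $\hat y_k$ be $\cF_{k-1}$-measurable with $\norm{\hat y_k}\le\rho$. Let $z_k$ be $\cF_k$-measurable, with $\norm{z_k}\le\min\{\norm{w_k},b\}$, and with $z_k=w_k$ whenever $\norm{w_k}\le b/4$. Put
\[
Y_k=2\ip{\hat y_k}{z_k}+\norm{z_k}^2,\qquad \Lambda_b=N\min_{q\in I_p}(\eta\sigma_q/b)^q .
\]
Under the noise conditions of Assumption~\ref{ass:oracle}, with probability at least $1-\delta/2$,
\[
\max_{0\le t\le N}\sum_{k=1}^tY_k\le C_p\bigl(v^2+\rho v\sqrt\ell+\rho b\,\mathsf M(\Lambda_b)\bigr).
\]
\end{lemma}

The proof, in Appendix~\ref{app:conc}, uses the exponential moment estimates of Fuk and Nagaev~\cite{FN71} and Freedman~\cite{Freedman75}.

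\section{Sharp Finite-Sample Guarantees}\label{sec:main}

Let $\cE(\eta)$ be the smallest $\eps$ such that $\Pp(F(\bar x_N)-F^\star>\eps)\le\delta$ for every problem, in any dimension, that satisfies \eqref{eq:geometry} and Assumption~\ref{ass:oracle}. Three quantities describe the outliers:
\[
H=\min_{q\in I_p}\frac{\sigma_q}{\delta^{1/q}N^{1-1/q}},\qquad
\Lambda=N\min_{q\in I_p}\Bigl(\frac{\eta\sigma_q}{D}\Bigr)^q,\qquad
M=\frac{\ell}{\log(1+\ell/\Lambda)} .
\]
Here $H$ is the effect on an empirical mean of one outlier of probability $\delta$. The number $\Lambda$ bounds the expected count of noise steps longer than $D$, and $M$ plays the role of that count at confidence $1-\delta$. Set
\begin{align}
\Psi_{\rm free}&=\frac{R^2}{\eta N}+\eta\bigl(L^2+\nu^2\ell+NH^2\bigr),\\
\Psi_{\rm proj}&=\frac{D^2(1+M)}{\eta N}+\eta\bigl(L^2+\nu^2\bigr)+D\nu\sqrt{\frac\ell N},
\end{align}
with $\Psi_{\rm proj}=\infty$ if $D=\infty$, and let $\Psi=\min\{\Psi_{\rm free},\Psi_{\rm proj}\}$.

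\begin{theorem}[worst-case quantile of U-SGD]\label{thm:main}
Let $p>1$, $\eta>0$, and $e^{-N}\le\delta\le1/100$. Then
\begin{equation}\label{eq:main}
c\,\min\bigl\{\Psi,\;L\sqrt{\eta N\Psi},\;LD\bigr\}\;\le\;\cE(\eta)\;\le\;C_p\min\bigl\{\Psi,\;L\sqrt{\eta N\Psi},\;LD\bigr\}.
\end{equation}
The upper bound holds for all $N\ge1$ and $\delta\le1/e$. The lower bound holds already for one-dimensional problems with i.i.d.\ symmetric additive noise.
\end{theorem}

The last two entries of the minimum are at least $LR$, which bounds the error of the initial point. Thus $\cE(\eta)\asymp_p\Psi$ whenever $\Psi\le LR$. By \eqref{eq:M}, on a bounded domain $\Psi$ grows at most linearly in $\ell$, whatever the stepsize. Appendices~\ref{app:upper} and~\ref{app:lower} prove the theorem, and Appendix~\ref{app:cor} derives its consequences.

\subsection{More than two moments}

Suppose that $p>2$, $\E_{k-1}\norm{g_k}^2\le G^2$, and $\eta=R/(G\sqrt N)$. Write $H_p=\sigma_p\delta^{-1/p}N^{-(1-1/p)}\ge H$. The bound of \cite[Theorem~3.1]{SGD26} has order
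\begin{equation}\label{eq:old}
\frac{RG}{\sqrt N}+D\sigma_2\sqrt{\frac\ell N}+DH_p+\frac{R\sqrt N}{G}H_p^2 ,
\end{equation}
with one more term when $p>4$.

\begin{corollary}[the same method and stepsize]\label{cor:same}
In this setting, with probability at least $1-\delta$,
\[
F(\bar x_N)-F^\star\lesssim_p\frac{RG}{\sqrt N}+D\sigma_2\sqrt{\frac\ell N}
+\min\Bigl\{DH,\;\frac{R\sqrt N}{G}H^2,\;\frac{D^2G(1+M)}{R\sqrt N}\Bigr\}.
\]
\end{corollary}

For an example, take $R=D=L=\sigma_2=\sigma_p=1$ and $\eta=N^{-1/2}$. Then $\Lambda=N^{1-p/2}$, and Theorem~\ref{thm:main} gives
\[
\cE(\eta)\asymp_p\min\Bigl\{1,\;\sqrt{\frac\ell N}+\frac{\ell}{\sqrt N\log N}\Bigr\}.
\]
The Gaussian term dominates the correction exactly when $\ell\lesssim\log^2N$. In \eqref{eq:old} it dominates only for $\ell\lesssim_p\log N$.

\subsection{At most two moments}

\begin{corollary}[minimax confidence without clipping]\label{cor:minimax}
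Let $1<p\le2$, $D<\infty$, $\ell\le N$, and $\E_{k-1}\norm{g_k}^p\le G^p$. With $\eta=(D/G)(\ell/N)^{1/p}$, U-SGD satisfies
\begin{equation}\label{eq:minimax}
F(\bar x_N)-F^\star\le C_pDG\Bigl(\frac{\log(1/\delta)}N\Bigr)^{1-1/p}
\end{equation}
with probability at least $1-\delta$. If $R=D$ and $\delta\le1/100$, no algorithm using $N$ stochastic gradients guarantees a smaller order. The stepsize $\eta=D/(GN^{1/p})$, which does not depend on $\delta$, gives the bound $C_pDGN^{-(1-1/p)}\ell/\log(1+\ell)$.
\end{corollary}

At $p=2$, \eqref{eq:minimax} has the order proved for \emph{clipped} SGD in \cite[Section~3.1]{SGD26}, where the unclipped bound is proportional to $\delta^{-1/2}$. The polynomial lower bound in that paper concerns an unconstrained quadratic, so it is consistent with \eqref{eq:minimax}.

\subsection{Extension to strongly convex objectives}

We restart U-SGD on shrinking balls, following Hazan and Kale~\cite{HK14}. The set $\cX$ may be unbounded.

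\begin{corollary}[projected restarts]\label{cor:strong}
Let $1<p\le2$ and $F(x)-F^\star\ge\frac\mu2\norm{x-x^\star}^2$ on $\cX$. In Assumption~\ref{ass:oracle}, replace $\norm{s_k}\le L$ by $\norm{s_k}^2\le L^2+\beta\Delta_k$, where $L\ge0$ and $\beta\ge\mu>0$. Let $F(x_1)-F^\star\le\eps_0$, $0<\eps<\eps_0$, and $J=\lceil\log_2(\eps_0/\eps)\rceil$. The unclipped scheme of Appendix~\ref{app:strong} reaches error $\eps$ with probability at least $1-\delta$ in at most
\[
C_p\Bigl[\frac\beta\mu J\log\frac J\delta+\frac{L^2}{\mu\eps}\,\ell+\Bigl(\frac{\sigma_p^2}{\mu\eps}\Bigr)^{\frac p{2(p-1)}}\ell\Bigr]
\]
steps.
\end{corollary}

Unconstrained quadratics satisfy the hypothesis with $L=0$. At $p=2$, the statistical term for the unclipped restarts of \cite[Appendix~C]{SGD26} is $\sigma_2^2J^2/(\mu\eps\delta)$. Projection reduces it to $\sigma_2^2\ell/(\mu\eps)$, at the cost of a logarithmic factor in the deterministic term.

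\section{What Can Clipping Still Gain?}\label{sec:gain}

Because Theorem~\ref{thm:main} is two-sided, it determines the error at the best constant stepsize. Put
\[
S=\min_{q\in I_p}\sigma_q\Bigl(\frac\ell N\Bigr)^{1-1/q},\qquad
P=\frac{L\sqrt{\ell/N}}{\sqrt{\log\bigl(e+L\sqrt{\ell/N}/S\bigr)}} .
\]

\begin{theorem}[optimally tuned U-SGD]\label{thm:tuned}
For $p>1$ and $e^{-N}\le\delta\le1/100$,
\[
\inf_{\eta>0}\cE(\eta)\asymp_p\min\Bigl\{LR,\;\;
R\Bigl(\frac L{\sqrt N}+\nu\sqrt{\frac\ell N}+H\Bigr),\;\;
D\Bigl(\frac L{\sqrt N}+\nu\sqrt{\frac\ell N}+S+P\Bigr)\Bigr\}.
\]
\end{theorem}

The middle entry has the form of the first three terms of \eqref{eq:old}, with $R$ in place of $D$. That form is therefore the true rate on \emph{unbounded} domains. On a bounded domain, $H$ can be replaced by $S+P$.

Now let $p\le2$ and $R=D$. The benchmark $\mathcal B=D\min\{L,L/\sqrt N+S\}$ is, up to constants, a known dimension-free lower bound for all first-order methods \cite{NY83,LiuClip,Zhang26}. SGD with a suitably clipped gradient has error at most
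\begin{equation}\label{eq:clipped}
C_pD\bigl(L/\sqrt N+L\ell/N+S\bigr)
\end{equation}
with probability at least $1-\delta$. This is known \cite{LiuClip}, and Appendix~\ref{app:gap} includes a short derivation.

\begin{corollary}[the cost of not clipping]\label{cor:gap}
Let $1<p\le2$, $R=D$, and $e^{-N}\le\delta\le1/100$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $S\ge L\sqrt{\ell/N}$, then $\inf_\eta\cE(\eta)\lesssim_p\mathcal B$.
\item In all cases, $\inf_\eta\cE(\eta)\lesssim_p\sqrt{\ell/\log\ell}\;\mathcal B$.
\item If $S=L/\sqrt N$ and $N\ge\ell^2$, then $\inf_\eta\cE(\eta)\asymp_p\sqrt{\ell/\log\ell}\;\mathcal B$, while clipped SGD attains $C_p\mathcal B$.
\end{enumerate}
\end{corollary}

The condition in (i) means $\sigma_2\ge L$ when $p=2$, and it holds for all large $N$ when $p<2$. Clipping thus improves the worst-case order only when the noise is small relative to the Lipschitz constant.

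The logarithmic bounds rely on two features of \eqref{eq:sgd}. The projection discards the excess of a long step, and averaging dilutes the excursion that follows. Removing either feature restores the polynomial term.

\begin{proposition}[last iterate and dual averaging]\label{prop:variants}
Let $p>1$, $R=D$, $N\ge2$, and $\delta\le1/100$. Fix any deterministic $\eta_1,\dots,\eta_N\ge0$. Let $\hat x$ be either
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item the last iterate $x_{N+1}$ of $x_{k+1}=\Pi_\cX(x_k-\eta_kg_k)$, or
\item the average $\bar x_N$ of $x_{k+1}=\Pi_\cX(x_1-\eta_k\sum_{i\le k}g_i)$.
\end{enumerate}
There is a problem on $[0,D]$ satisfying Assumption~\ref{ass:oracle}, with independent noise, for which
\[
\Pp\bigl(F(\hat x)-F^\star\ge\tfrac1{30}D\min\{L,H\}\bigr)>\delta .
\]
\end{proposition}

\section{Conclusion}

On a bounded domain, averaged projected SGD has logarithmic confidence dependence for Lipschitz convex objectives under any conditional noise moment of order $p>1$. Theorem~\ref{thm:main} gives the exact order and locates the transition to the polynomial behavior of unbounded domains. Its lower bound concerns constant stepsizes and uniform averaging. We do not know whether other schedules or weights can remove the term $P$ without clipping.

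\begin{thebibliography}{99}\small
\bibitem{SGD26} A.~Suvorikova, E.~Gladin, D.~Dvinskikh, A.~Agafonov, M.~Alkousa, Y.~Dorn, V.~Matyukhin, and A.~Gasnikov. Clipped or unclipped? Finite-sample trade-offs for averaged SGD under heavy-tailed noise. arXiv:2609.32962, 2026.
\bibitem{Nazin19} A.~Nazin, A.~Nemirovsky, A.~Tsybakov, and A.~Juditsky. Algorithms of robust stochastic optimization based on mirror descent method. \emph{Automation and Remote Control}, 80, 2019.
\bibitem{Gorbunov20} E.~Gorbunov, M.~Danilova, and A.~Gasnikov. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. \emph{NeurIPS}, 2020.
\bibitem{Sadiev23} A.~Sadiev et al. High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance. \emph{ICML}, 2023.
\bibitem{LiuClip} Z.~Liu. Clipped gradient methods for nonsmooth convex optimization under heavy-tailed noise: a refined analysis. arXiv:2512.23178; \emph{ICLR}, 2026.
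\bibitem{Zhang26} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization. arXiv:2610.00260, 2026.
\bibitem{Eldowa24} K.~Eldowa and A.~Paudice. General tail bounds for non-smooth stochastic mirror descent. \emph{AISTATS}, 2024.
\bibitem{FHL25} I.~Fatkhullin, F.~H\"ubler, and G.~Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860, version of September 2026.
\bibitem{HLL26} C.~He, B.~Li, and Z.~Lu. Accelerated stochastic first-order method for convex optimization under heavy-tailed noise. arXiv:2510.11676, version of September 2026.
\bibitem{LiuOCO} Z.~Liu. Online convex optimization with heavy tails: old algorithms, new regrets, and applications. arXiv:2508.07473; short version in \emph{ALT}, 2026.
\bibitem{LiuExp} Z.~Liu. In-expectation convergence of stochastic gradient methods under heavy-tailed noise. arXiv:2606.00520, 2026.
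\bibitem{LLRW26} J.~Li, Z.~Lou, S.~Richter, and W.~B.~Wu. Stochastic gradient descent: a nonlinear time series perspective. arXiv:2610.20894, 2026.
\bibitem{FN71} D.~Kh.~Fuk and S.~V.~Nagaev. Probability inequalities for sums of independent random variables. \emph{Theory of Probability and Its Applications}, 16, 1971.
\bibitem{Freedman75} D.~A.~Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3, 1975.
\bibitem{HK14} E.~Hazan and S.~Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. \emph{JMLR}, 15, 2014.
\bibitem{NY83} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Catoni12} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Annales de l'IHP, Probabilit\'es et Statistiques}, 48, 2012.
\bibitem{DLLO16} L.~Devroye, M.~Lerasle, G.~Lugosi, and R.~I.~Oliveira. Sub-Gaussian mean estimators. \emph{Annals of Statistics}, 44, 2016.
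\end{thebibliography}

\appendix
\section*{Guide to the Appendices}

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Appendix & Contents\\
\midrule
\ref{app:conc} & The maximal inequality.\\
\ref{app:upper} & The upper bound in Theorem~\ref{thm:main}.\\
\ref{app:lower} & The lower bound in Theorem~\ref{thm:main}.\\
\ref{app:cor} & Stepsize choices, restarts, and the comparison with clipping.\\
\ref{app:variants} & The last iterate and dual averaging.\\
\bottomrule
\end{tabular}
\end{center}

We work in units of squared distance. Put $B=\eta NH=\eta\min_{q\in I_p}\sigma_q(N/\delta)^{1/q}$ and
\begin{align*}
W_{\rm free}&=\eta N\Psi_{\rm free}=R^2+N\eta^2L^2+v^2\ell+B^2,\\
W_{\rm proj}&=\eta N\Psi_{\rm proj}=D^2+D^2M+N\eta^2L^2+v^2+Dv\sqrt\ell .
\end{align*}
With $\phi(W)=\min\{W/(\eta N),L\sqrt W,LD\}$, the minimum in \eqref{eq:main} is $\phi(\min\{W_{\rm free},W_{\rm proj}\})$.

\section{Proof of the Maximal Inequality}\label{app:conc}

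\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $q$ attain the minimum in $\Lambda_b$, and put $U_k=\norm{z_k}/b\in[0,1]$. Then
\[
\E_{k-1}U_k^q\le b^{-q}\,\E_{k-1}\norm{w_k}^q\le\Lambda_b/N .
\]

We first bound the mean of $Y_k$. Since $\E_{k-1}w_k=0$,
\[
\norm{\E_{k-1}z_k}\le2\,\E_{k-1}\bigl[\norm{w_k}\mathbf 1\{\norm{w_k}>b/4\}\bigr]\le2\cdot4^{q-1}b\Lambda_b/N .
\]
Also, $\E_{k-1}\norm{z_k}^2$ is at most $b^2\Lambda_b/N$ if $q\le2$, and at most $v^2/N$ if $q>2$. As $b\le2\rho$,
\[
N\,\E_{k-1}Y_k\le A:=v^2+(4^q+2)\rho b\Lambda_b .
\]

Next fix $\theta>0$, and put $X=4\theta\rho b$ and $\psi(x)=e^x-1-x$. We have $|\theta Y_k|\le XU_k$, and therefore $e^{\theta Y_k}\le1+\theta Y_k+\psi(XU_k)$. If $q\le2$, the power series of $\psi$ gives $\psi(XU_k)\le U_k^q(e^X-1)$. If $q>2$, we use $\psi(x)\le x^2$ for $0\le x\le1$ and $\psi(x)\le x^qe^x$ for $x\ge1$. Together with $X^q\le(e^X-1)^q\le e^{qX}-1$, these give
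\[
\psi(XU_k)\le X^2U_k^2+U_k^q\bigl(e^{(q+1)X}-1\bigr).
\]
In both cases,
\[
N\,\E_{k-1}\psi(XU_k)\le16\theta^2\rho^2v^2+\Lambda_b\bigl(e^{(q+1)X}-1\bigr).
\]
Each of these two terms is at most $\ell$ for the choice
\[
\frac1\theta=\frac{4\rho v}{\sqrt\ell}+\frac{4(q+1)\rho b}{\log(1+\ell/\Lambda_b)} .
\]
Hence $\exp\bigl(\theta\sum_{k\le t}Y_k-t(\theta A+2\ell)/N\bigr)$ is a nonnegative supermartingale starting at one. By Ville's inequality it stays below $e^{2\ell}$ with probability at least $1-\delta^2\ge1-\delta/2$. On that event, for all $t\le N$,
\[
\sum_{k\le t}Y_k\le A+\frac{4\ell}\theta=A+16\rho v\sqrt\ell+16(q+1)\rho b\,\mathsf M(\Lambda_b).
\]
It remains to bound $\Lambda_b$ in $A$ by $\mathsf M(\Lambda_b)$, using \eqref{eq:M}.
\end{proof}

\section{Proof of the Upper Bound}\label{app:upper}

We show for each $W\in\{W_{\rm free},W_{\rm proj}\}$ that, with probability at least $1-\delta$,
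\begin{equation}\label{eq:energy}
r_{t+1}^2+2\eta\sum_{k=1}^t\Delta_k\le C_pW\qquad\text{for all }0\le t\le N .
\end{equation}
Convexity gives $F(\bar x_N)-F^\star\le N^{-1}\sum_k\Delta_k$ and $\Delta_k\le Lr_k\le LD$. Thus \eqref{eq:energy} bounds the error by $C_p\phi(W)$. The upper bound follows by taking the smaller of the two deterministic values of $W$.

\paragraph{The bound $W_{\rm proj}$.}
Let $D<\infty$. Sum the inequality of Lemma~\ref{lem:path}, and apply Lemma~\ref{lem:conc} with $\rho=D$ and $b=2D$. Since $R\le D$ and $\mathsf M(\Lambda_{2D})\le M$, this gives \eqref{eq:energy}.

\paragraph{The bound $W_{\rm free}$.}
We control the distances by induction, as is done for clipped methods in \cite{Gorbunov20,Sadiev23}. Let $K\ge1$, and put
\[
W=W_{\rm free},\quad \rho=K\sqrt W,\quad b=2B\le2\rho,\quad z_k=\clip_b(w_k),\quad \hat y_k=y_k\mathbf 1\{\norm{y_k}\le\rho\}.
\]
For the $q$ attaining the minimum in $B$, we have $N(\eta\sigma_q/b)^q=2^{-q}\delta\le\delta/2$. By Markov's inequality and a union bound, $z_k=w_k$ for all $k\le N$ with probability at least $1-\delta/2$. Moreover $\Lambda_b\le\delta$, so $\mathsf M(\Lambda_b)\le1$.

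Intersect this event with that of Lemma~\ref{lem:conc}, and take $K=1+4C_p$, with $C_p$ from that lemma. Then
\begin{equation}\label{eq:budget}
R^2+N\eta^2L^2+\max_{0\le t\le N}\sum_{k\le t}Y_k\le W+C_p(1+3K)W\le\rho^2 .
\end{equation}
We claim that on this intersection, for $0\le t\le N$,
\[
r_{t+1}^2+2\eta\sum_{k\le t}\Delta_k\le R^2+t\eta^2L^2+\sum_{k\le t}Y_k .
\]
This holds for $t=0$. If it holds for $t-1$, then \eqref{eq:basic} and \eqref{eq:budget} give $\norm{y_t}^2\le r_t^2+\eta^2L^2\le\rho^2$. Hence $\hat y_t=y_t$, and
\[
r_{t+1}^2\le\norm{y_t+w_t}^2=\norm{y_t}^2+Y_t\le r_t^2-2\eta\Delta_t+\eta^2L^2+Y_t .
\]
The claim follows, and with \eqref{eq:budget} it proves \eqref{eq:energy}. \qed

\section{Proof of the Lower Bound}\label{app:lower}

Here $4<\ell\le N$, so $N\ge5$. Call a quantity $W$ \emph{attained} if $\cE(\eta)\ge c\,\phi(W)$ for an absolute $c>0$. To show this, it suffices to find one problem whose error is at least $c\,\phi(W)$ with probability greater than $\delta$. The function $\phi$ is nondecreasing, and $\phi(KW)\le K\phi(W)$ for $K\ge1$. Consequently, anything bounded by a constant times a fixed finite sum of attained quantities is attained. We show that $W_{\rm free}$ or $W_{\rm proj}$ is attained.

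All examples use $\cX=[0,D]$, read as $[0,\infty)$ if $D=\infty$, and $x^\star=0$.

\subsection{Noiseless examples}

Take $F(x)=ax$ with $a=\min\{L,R/(2\eta N)\}$, and $x_1=R$. All averaged iterates are at least $R/2$, so the error is at least $aR/2$. Hence $R^2$ is attained.

Next take $F(x)=L|x|$ and $x_1=0$, with the subgradient $-L$ at zero. The iterates alternate between $0$ and $\min\{\eta L,D\}$, so $\cE(\eta)\ge\frac13\min\{\eta L^2,LD\}$. Hence $N\eta^2L^2$ is attained.

If $ND^2$ is attained, then also $\cE(\eta)\ge c\min\{D^2/\eta,LD\}$. Since $\max\{\eta L^2,D^2/\eta\}\ge LD$, it follows that $\cE(\eta)\ge cLD$, and then every quantity is attained. Therefore
\begin{equation}\label{eq:sat}
\text{if }\min\{W,ND^2\}\text{ is attained, so is }W .
\end{equation}

\subsection{A block construction}

Fix an integer $1\le m\le N-1$ and a number $0<u\le D/50$. Put $n=\lfloor(N-1)/m\rfloor$ and $n'=n-\lfloor n/33\rfloor$. Then $N/3\le mn\le N-1$ and $n'\ge32n/33$. Take
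\[
F(x)=ax,\qquad a=\min\{L,u/(2\eta n)\},\qquad x_1=0,
\]
and i.i.d.\ symmetric $w_k$, so that $x_{k+1}=\Pi_\cX(x_k-\eta a+w_k)$. Call the law of $w_k$ \emph{admissible} if $\E|w_k|^q\le(\eta\sigma_q)^q$ for all $q\in I_p$.

Split the first $mn$ steps into $m$ blocks of length $n$. Let $Z_j$ be the sum of the first $j$ variables $w_k$ in a block. Call the block \emph{good} if
\[
Z_j\le25u\quad(1\le j\le n)\qquad\text{and}\qquad Z_j\ge u\quad(n'\le j\le n).
\]
Blocks are good independently, with a common probability $\gamma$.

\begin{lemma}[good blocks force a large error]\label{lem:block}
Suppose that the law is admissible.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\gamma^m>\delta$, then $mu\min\{mu,D\}$ is attained.
\item If $\gamma\ge1/32$ and $u=D/50$, then $mD^2$ is attained.
\end{enumerate}
\end{lemma}

\begin{proof}
A step that does not end at $D$ satisfies $x_{k+1}\ge x_k-\eta a+w_k$, and $n\eta a\le u/2$. Consider a good block starting at $x$, and let $n'\le j\le n$. If none of its first $j$ steps ends at $D$, the position after step $j$ is at least $x+Z_j-u/2\ge x+u/2$. Otherwise let $i\le j$ be the last step that ends at $D$. The position is then at least $D+Z_j-Z_i-u/2\ge D-25u\ge D/2$. So the last $n-n'+1\ge n/33$ iterates of the block are at least $\min\{x+u/2,D/2\}$. All of them have index at most $N$. Note also that $a\ge\min\{L,mu/(2\eta N)\}$.

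(a) All blocks are good with probability $\gamma^m>\delta$. In that case, by induction, these iterates of block $i$ are at least $\frac12\min\{iu,D\}\ge\frac i{2m}\min\{mu,D\}$. Summing gives $\bar x_N\ge\min\{mu,D\}/400$. The error $a\bar x_N$ is thus at least
\[
c\min\{mu,D\}\min\{L,mu/(\eta N)\}\ge c\,\phi\bigl(mu\min\{mu,D\}\bigr).
\]

(b) The fraction of good blocks lies in $[0,1]$ and has mean at least $1/32$. It is therefore at least $1/64$ with probability at least $1/64>\delta$. In that case $\bar x_N\ge cD$, and the error is at least $cD\min\{L,mD/(\eta N)\}\ge c\,\phi(mD^2)$.
\end{proof}

We use two noise laws. The second is the three-point law familiar from lower bounds for the empirical mean \cite{Catoni12}.

\begin{lemma}[two noise laws]\label{lem:laws}\leavevmode
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $p>2$ and $8u\sqrt m\le v$, there is an admissible law with $\gamma\ge1/32$.
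\item If $0<\tau\le1/4$ and $3m\tau u^q\le N(\eta\sigma_q)^q$ for all $q\in I_p$, there is an admissible law with $\gamma>\tau/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $w_k=\pm4u/\sqrt{n'}$ with equal probabilities. Since $n'\ge N/(4m)$, we have $|w_k|\le v/\sqrt N=\eta\sigma_2\le\eta\sigma_p$, so the law is admissible. Here $\E Z_{n'}^2=16u^2$ and $\E Z_{n'}^4\le3(16u^2)^2$. The Paley--Zygmund inequality and symmetry give $\Pp(Z_{n'}\ge2u)\ge3/32$. Kolmogorov's inequality gives
\[
\Pp\Bigl(\max_{j\le n'}|Z_j|>24u\Bigr)\le\frac1{36},\qquad
\Pp\Bigl(\max_{n'\le j\le n}|Z_j-Z_{n'}|>u\Bigr)\le\frac{16(n-n')}{n'}\le\frac12 .
\]
The last event is independent of the first $n'$ variables. Hence $\gamma\ge\frac12(\frac3{32}-\frac1{36})\ge\frac1{32}$.

(b) Let $w_k=\pm u$ with probability $\tau/(2n)$ each, and $w_k=0$ otherwise. Then $\E|w_k|^q=\tau u^q/n\le3m\tau u^q/N$, so the law is admissible. A block is good if it has exactly one nonzero variable, and this variable is positive and among the first $n'$. Thus $\gamma\ge n'\frac\tau{2n}(1-\tau)>\tau/3$.
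\end{proof}

\subsection{The stochastic terms}

\paragraph{Gaussian terms.}
We show that $v^2+\Gamma$ is attained, where $\Gamma=v\sqrt\ell\min\{v\sqrt\ell,D\}$. For $p\le2$ this quantity is zero, so let $p>2$ and use Lemma~\ref{lem:laws}(a).

If $v\le D\sqrt\ell$, then $v^2\le\Gamma$. Take $m=\lfloor\ell/4\rfloor\ge\ell/8$ and $u=\min\{v/(8\sqrt m),D/50\}$. Then $\gamma^m\ge32^{-m}>e^{-4m}\ge\delta$ and $mu\ge cv\sqrt\ell$. By Lemma~\ref{lem:block}(a), $\Gamma$ is attained.

If $v>D\sqrt\ell$, then $\Gamma\le v^2$. Take $m=\min\{\lfloor v^2/D^2\rfloor,N-1\}$ and $u=D/50$. By Lemma~\ref{lem:block}(b) and \eqref{eq:sat}, $v^2$ is attained.

\paragraph{One outlier.}
Take $m=1$, $\tau=3\delta$, and $u=\min\{B,D\}/50$. Since $N(\eta\sigma_q)^q\ge\delta B^q\ge9\delta u^q$, Lemma~\ref{lem:laws}(b) gives $\gamma>\delta$. By Lemma~\ref{lem:block}(a), $\min\{B,D\}^2$ is attained.

\paragraph{Many outliers.}
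Let $D<\infty$ and $M\ge5$. We show that $D^2M$ is attained. Take $u=D/50$. Since $N(\eta\sigma_q)^q\ge\Lambda D^q$, Lemma~\ref{lem:laws}(b) applies whenever $\tau\le1/4$ and $3m\tau\le\Lambda$.

If $\Lambda\ge\ell$, then $M\le2\Lambda$ by \eqref{eq:M}. Take $m=\min\{\lfloor\Lambda\rfloor,N-1\}$ and $\tau=1/4$, and use Lemma~\ref{lem:block}(b) and \eqref{eq:sat}.

If $\Lambda<\ell$, put $t=\ell/\Lambda>1$, $\tau=1/(4t)$, and $m=\lfloor M/5\rfloor$. Then $1\le m\le\ell/(5\log2)\le\ell/3\le N-1$, so $3m\tau\le\Lambda$. Moreover $\gamma>1/(12t)\ge(1+t)^{-5}$, whence $\gamma^m>(1+t)^{-M}=\delta$. Lemma~\ref{lem:block}(a) applies, and $mu\min\{mu,D\}\ge cD^2M$.

\subsection{Completion of the proof}

If $\max\{v\sqrt\ell,B\}\le D$, then $v^2\ell=\Gamma$ and $B^2=\min\{B,D\}^2$. So every term of $W_{\rm free}$ is attained.

Otherwise $D^2\le\Gamma+\min\{B,D\}^2$ is attained, and so is $Dv\sqrt\ell\le D^2+\Gamma$. The term $D^2M$ is attained by the last construction if $M\ge5$, and is at most $5D^2$ if not. So every term of $W_{\rm proj}$ is attained. \qed

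\section{Proofs of the Consequences}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:same}}

We may take $L=G$ and $\sigma_2\le G$, since decreasing $\sigma_2$ does not increase the stated bound. Put $t=p\max\{0,\log(B/D)\}$. We first check that
\begin{equation}\label{eq:Mlog}
M\le2\Lambda+2(1+t).
\end{equation}
For $\Lambda\ge\ell$ this follows from \eqref{eq:M}. For $\Lambda<\ell$, the $q$ attaining the minimum in $B$ gives $\Lambda\le\delta(B/D)^q\le e^{t-\ell}$. Hence $\log(1+\ell/\Lambda)\ge\frac12\max\{1,\ell-t\}$, while $\ell\le(1+t)\max\{1,\ell-t\}$. This proves \eqref{eq:Mlog}.

We claim that
\[
\min\{W_{\rm free},W_{\rm proj}\}\lesssim_pR^2+N\eta^2L^2+v^2+Dv\sqrt\ell+\min\{DB,B^2,D^2(1+M)\}.
\]
If $\max\{v\sqrt\ell,B\}\le D$, then $v^2\ell\le Dv\sqrt\ell$ and the last minimum equals $B^2$, so $W_{\rm free}$ satisfies the bound. Otherwise $D^2\le Dv\sqrt\ell+\min\{DB,B^2\}$. We also have $D^2\Lambda\le v^2$ and $D^2t\le p\min\{DB,B^2\}$. By \eqref{eq:Mlog}, $W_{\rm proj}$ then satisfies the bound. Divide by $\eta N$, insert $\eta=R/(G\sqrt N)$, and apply Theorem~\ref{thm:main}. \qed

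\subsection{Proof of Corollary~\ref{cor:minimax}}

Assumption~\ref{ass:oracle} holds with $L=G$ and $\sigma_p=2G$. The first stepsize gives $\Lambda\le4\ell$, so $1+M\le6\ell$ and
\[
\Psi_{\rm proj}\le6DG(\ell/N)^{1-1/p}+DG(\ell/N)^{1/p}\le7DG(\ell/N)^{1-1/p}.
\]
The second gives $\Lambda\le4$, so $1+M\le5\ell/\log(1+\ell)$, and also $\eta G^2\le DGN^{-(1-1/p)}$. Both upper bounds follow from Theorem~\ref{thm:main}.

Optimality follows from a standard two-point argument \cite{DLLO16,LiuClip}. Put $\tau=\ell/(4N)$ and $a=G\tau^{1-1/p}$. On $[0,D]$, consider $F_\pm(x)=\pm ax$, with an oracle that returns $\pm a/\tau$ with probability $\tau$ and zero otherwise. Its $p$-th moment is $G^p$. Under either sign, all $N$ answers vanish with probability $(1-\tau)^N\ge e^{-2\tau N}=\sqrt\delta$, and the output then has the same law. The two errors at any point sum to $aD$. For one of the signs, the error is therefore at least $aD/2$ with probability at least $\sqrt\delta/2>\delta$. \qed

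\subsection{Proof of Corollary~\ref{cor:strong}}\label{app:strong}

For $0\le j<J$, put
\[
\eps_j=2^{-j}\eps_0,\quad \delta_j=\frac\delta{2(J-j)^2},\quad \ell_j=\log\frac1{\delta_j},\quad
A_j=\frac\beta\mu+\frac{L^2}{\mu\eps_j}+\Bigl(\frac{\sigma_p^2}{\mu\eps_j}\Bigr)^{\frac p{2(p-1)}}.
\]
As in \cite{Zhang26}, the cheap early epochs receive the smaller failure probabilities. Epoch $j$ starts at the average of the previous epoch, or at $x_1$ if $j=0$. It projects onto the intersection of $\cX$ with the ball of radius $\sqrt{2\eps_j/\mu}$ around its starting point. It runs $n_j=\lceil KA_j\ell_j\rceil$ steps with $\eta_j=\kappa/(\mu A_j)$, where $\kappa\le1$ and $K\ge1$ depend only on $p$.

Condition on the past, and suppose that the starting error is at most $\eps_j$. The ball then contains $x^\star$, so \eqref{eq:geometry} holds with $D_j^2=8\eps_j/\mu$. Since $\eta_j\beta\le1$, Lemma~\ref{lem:path} gives $r_{k+1}^2\le r_k^2-\eta_j\Delta_k+\eta_j^2L^2+Y_k$. By Lemma~\ref{lem:conc} and \eqref{eq:M}, with probability at least $1-\delta_j$ the error of the epoch average is at most
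\[
C_p\Bigl(\frac{D_j^2\ell_j}{\eta_jn_j}+\eta_jL^2+\eta_j^{p-1}\sigma_p^pD_j^{2-p}\Bigr)
\le C_p\Bigl(\frac8{\kappa K}+\kappa+3\kappa^{p-1}\Bigr)\eps_j .
\]
Choose $\kappa$ small and then $K$ large, so that this is at most $\eps_j/2$. As $\sum_j\delta_j\le\delta$, all epochs succeed with probability at least $1-\delta$. The bound on $\sum_jn_j$ follows from $\eps_j\ge2^{J-1-j}\eps$ and $\ell_j=\ell+\log(2(J-j)^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:tuned}}

We minimize each entry of \eqref{eq:main}. First, $\inf_\eta L\sqrt{\eta N\Psi}=LR\le LD$, because $\eta N\Psi\ge R^2$ and $W_{\rm free}\to R^2$ as $\eta\to0$. Second,
\[
\inf_\eta\Psi_{\rm free}=2R\bigl(L^2/N+\nu^2\ell/N+H^2\bigr)^{1/2}.
\]

It remains to minimize $\Psi_{\rm proj}$. Fix $q\in I_p$, and put $S_q=\sigma_q(\ell/N)^{1-1/q}$ and $T=\sqrt{(L^2+\nu^2)\ell/N}$. Write $\eta=D\ell/(NS_qt)$ with $t>0$, so that $N(\eta\sigma_q/D)^q=\ell/t^q$. Since $\mathsf M$ is increasing,
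\[
\inf_\eta\Psi_{\rm proj}=D\nu\sqrt{\frac\ell N}+D\min_{q\in I_p}\inf_{t>0}h_q(t),\qquad
h_q(t)=\frac{S_qt}\ell+\frac{S_qt}{\log(1+t^q)}+\frac{T^2}{S_qt}.
\]
With $\kappa=\log(e+T/S_q)$, we claim that
\begin{equation}\label{eq:h}
\inf_th_q(t)\asymp_qS_q+T/\sqrt\ell+T/\sqrt\kappa .
\end{equation}

For the upper bound, put $k=\min\{\ell,\kappa\}\ge1$ and $t=1+T\sqrt k/S_q$. Then $\log(1+t^q)\ge\log(2+T/S_q)\ge\kappa/2$. Hence $h_q(t)\le3S_qt/k+T/\sqrt k\le3S_q+4T/\sqrt k$.

For the lower bound, note that $\log(1+t^q)\le q\log(1+t)\le q\min\{t,\sqrt t\}$. The middle term of $h_q$ is thus at least $S_q/q$, and the other two sum to at least $2T/\sqrt\ell$. If $t\le e^{2\kappa}$, then $\log(1+t^q)\le3q\kappa$, and the last two terms sum to at least $2T/\sqrt{3q\kappa}$. If $t>e^{2\kappa}$, the middle term is at least $S_q\sqrt t/q\ge T/q$. This proves \eqref{eq:h}.

The right side of \eqref{eq:h} increases with $S_q$, so minimizing over $q$ replaces $S_q$ by $S$. If $L\ge\nu$, then $T\asymp L\sqrt{\ell/N}$ and the stated expression follows. If $L<\nu$, then $S$, $T$, $P$, and $L/\sqrt N$ are all at most $2\nu\sqrt{\ell/N}$, and both expressions have order $D\nu\sqrt{\ell/N}$. \qed

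\subsection{Proofs of \eqref{eq:clipped} and Corollary~\ref{cor:gap}}\label{app:gap}

Replace $g_k$ in \eqref{eq:sgd} by $\clip_\lambda(g_k)$, with $\lambda=2L+\sigma_p(N/\ell)^{1/p}$ and $\eta=D/(\lambda+L\sqrt N)$. Then $r_{k+1}\le\norm{y_k+z_k}$, where $z_k=-\eta(\clip_\lambda(g_k)-s_k)$. The map $\clip_\lambda$ is nonexpansive and $\norm{s_k}\le\lambda/2$. Hence Lemma~\ref{lem:conc} applies with $\hat y_k=y_k$, $\rho=2D$, and $b=2\eta\lambda$, for which $\Lambda_b\le\ell$. Summing bounds the error by $C_p(D^2/(\eta N)+\eta L^2+D\lambda\ell/N)$, which gives \eqref{eq:clipped}.

For the corollary, apply Theorem~\ref{thm:tuned} and put $t=L\sqrt{\ell/N}/S$. If $t\le1$, then $P\le S$, which proves (i). In general,
\[
P\le\frac{\min\{t,\sqrt\ell\}}{\sqrt{\log(e+t)}}\Bigl(S+\frac L{\sqrt N}\Bigr).
\]
The fraction is largest at $t=\sqrt\ell$, which proves (ii). In (iii) we have $t=\sqrt\ell$, so $P\asymp S\sqrt{\ell/\log\ell}$ and $\mathcal B\asymp DS$. The other two entries in Theorem~\ref{thm:tuned} are no smaller in order, since $L\ge S\sqrt\ell$ and $H=Se^{\ell/p}\ell^{-(1-1/p)}\ge cS\sqrt\ell$. Finally, $N\ge\ell^2$ makes \eqref{eq:clipped} at most $C_p\mathcal B$. \qed

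\section{The Last Iterate and Dual Averaging}\label{app:variants}

\begin{proof}[Proof of Proposition~\ref{prop:variants}]
Take $F(x)=ax$ on $[0,D]$, with $a=\min\{L,H/15\}$ and $x_1=D$. Then
\begin{equation}\label{eq:slope}
\delta(15a)^qN^{q-1}\le\sigma_q^q\qquad(q\in I_p).
\end{equation}
It suffices to make $\hat x\ge D/2$ with probability greater than $\delta$.

(i) If $a\sum_k\eta_k\le D/2$, use no noise. Otherwise let $j$ be the largest index with $a\sum_{k\ge j}\eta_k>D/2$. Put $\omega_k=2a\eta_k/D$ for $k>j$, and $\omega_j=1-\sum_{k>j}\omega_k$. These weights sum to one and satisfy $0\le\omega_k\le2a\eta_k/D$. The set $\mathcal K=\{k\ge j:\omega_k\ge1/(2N)\}$ has total weight at least $1/2$.

For $k\in\mathcal K$, independently let $\zeta_k=\pm3a/\omega_k$ with probability $5\delta\omega_k/2$ each. In all other cases let $\zeta_k=0$. Then $\E|\zeta_k|^q\le5\delta(3a)^q(2N)^{q-1}\le\sigma_q^q$ by \eqref{eq:slope}. With probability at least $\frac54\delta(1-5\delta)>\delta$, exactly one $\zeta_k$ is nonzero and it is negative. At that step $-\eta_kg_k\ge2a\eta_k/\omega_k\ge D$, so $x_{k+1}=D$. The remaining steps move the iterate by at most $a\sum_{i>j}\eta_i\le D/2$.

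(ii) Independently let $\zeta_k=\pm Na$ with probability $4\delta/N$ each, and $\zeta_k=0$ otherwise. The moment conditions follow from \eqref{eq:slope}. With probability at least $\lfloor N/2\rfloor\frac{4\delta}N(1-8\delta)>\delta$, exactly one $\zeta_i$ is nonzero, it is negative, and $i\le\lfloor N/2\rfloor$. Then $g_1+\dots+g_k=(k-N)a\le0$ for $i\le k\le N$, so $x_{k+1}=D$. At least half of the averaged iterates equal $D$.
\end{proof}

\end{document}
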